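# Exact Debiasing of Machine Learning Predictions Under Heteroskedastic and Non-Gaussian Errors: A Swept Tweedie Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted outcomes, such as wealth estimated from satellite images, shrink toward the mean and so attenuate treatment effects. Pettersson, Jerzak, and Daoud (2025) remove this bias without new labels through a pseudo-outcome satisfying $\mathbb E[\widetilde Y\mid Y]=Y$. They assume Gaussian errors of constant variance. We let the error scale depend on the prediction. For Student $t$ and skewed Pearson IV errors, we give an explicit exact pseudo-outcome for every absolutely continuous scale function, under integrability conditions. For Gaussian errors with a smooth, piecewise monotone variance function, we prove that an exact pseudo-outcome exists if and only if there is no *exposed valley*. This is a nondegenerate local minimum of the variance that is also the minimum over an adjacent half-line. Even with such valleys, under boundedness conditions, a correction of size $O(\log^4(1/\delta))$ reduces the bias to $\delta$.

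## Introduction

Wealth maps learned from satellite imagery now stand in for household surveys in program evaluation. A model trained for accuracy pulls its predictions toward the center of the data, so comparisons made on the map understate true effects. Prediction-powered inference repairs this with new labels for each trial (Angelopoulos et al. 2023). Ratledge et al. (2022) instead retrain the model with a modified loss.

Pettersson, Jerzak, and Daoud (2025) need neither step. They transform each prediction once, using Tweedie's formula (Efron 2011), and prove that the result is unbiased given the true outcome. One corrected map then serves many trials. Their theorem requires Gaussian errors with the same variance at every predicted value, and they name heteroskedastic and non-Gaussian errors as ways in which the bias can return.

We extend the theorem in both respects at once. Inserting a local variance into their formula does not work. Our correction moves the score term between predicted values along a diffusion, an operation we call *sweeping*. The main results are an exact formula for heavy-tailed and skewed errors (Proposition 3) and a necessary and sufficient condition for Gaussian errors (Proposition 4). The latter contains the original theorem as its constant-variance case.

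## 1. Problem Setup & Related Work

Rambachan, Singh, and Viviano (2024) identify treatment effects when a remotely sensed variable depends on treatment only through the outcome. For missing data, Li, Miao, and Tchetgen Tchetgen (2023) base inference on an equation of the type $\mathbb E[h(\hat Y)\mid Y]=Y$, whose solvability is an assumption. Lee and Chen (2026) impose outcome-conditional unbiasedness while fitting a regression. We ask when the equation can be solved after the model is fixed.

Torres (2026) develops Tweedie representations and corrected moments for known measurement channels, including Gaussian measurements with an observed or separately measured variance. In our setting the variance is a function of the prediction, so conditioning on it generally leaves no density to differentiate. To our knowledge, no earlier work gives a solution or an existence criterion in this setting.

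The diffusions we use are known, and sweeping is the classical balayage of potential theory. The Gaussian diffusion is the space-time Brownian motion behind the barriers of Root (1969). Nguyen and Nguyen (2026) use it to study identifiability of Gaussian location-scale mixtures, a question of uniqueness where ours is one of existence. The link between Pearson IV laws and hyperbolic diffusions comes from Baldi et al. (2001).

**Setup.** Let $Y$ be the outcome and $\hat Y$ its prediction. We assume throughout:

- **(A1)** $Y=\hat Y+\sigma(\hat Y)\eta$, where $\eta\perp\hat Y$ has mean 0 and variance 1, $\sigma$ is continuous and positive, and $\mathbb EY^2<\infty$. We write $v=\sigma^2$.
- **(A2)** $\hat Y$ has a density $p>0$ on $\mathbb R$, and $F:=vp$ is locally absolutely continuous with $F'\in L^1$.

Thus $F$ is integrable and vanishes at $\pm\infty$. For constant $\sigma$, (A2) asks that the score $p'(\hat Y)/p(\hat Y)$ be integrable.

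A *correction* is a function $g\in L^1(\mathbb R)$. Its pseudo-outcome is
$$\widetilde Y=\hat Y+g(\hat Y)/p(\hat Y).$$
Every integrable function of $\hat Y$ has this form. The *calibration error* is $\mathbb E\,|\mathbb E[\widetilde Y\mid Y]-Y|$, and $g$ is *exact* if this error is zero.

For a bounded test function $w$, put
$$m(x)=\mathbb E[w(Y)\mid\hat Y=x],\qquad \ell(w)=\mathbb E[(Y-\hat Y)w(Y)].$$
Then
$$\mathbb E[(\widetilde Y-Y)w(Y)]=\int gm\,dx-\ell(w).\tag{1}$$
The calibration error is the supremum of (1) over $w\in C_c^\infty$ with $|w|\le1$. Unless stated otherwise, $w\in C_c^\infty$. We write $\phi_s$ for the $N(0,s)$ density. The positive constants $c,C$ may change from line to line.

## 2. Debiasing Methods

### Existing Debiasing Methods

Proposition 3 of Pettersson et al. says that $g=-vp'$ is exact when $\eta$ is Gaussian and $v$ is constant.

Now let $\hat Y$ and $\eta$ be standard normal, and let $v$ be smooth and strictly increasing, with $v$ and $v'$ bounded. Take $w(y)=y^2$ in (1), so that $m=x^2+v$ and $\ell=2\int xF$. Their correction with the pooled variance $\bar v=\mathbb Ev(\hat Y)$ leaves the error $(\bar v-2)\,\mathbb Ev'(\hat Y)$. The natural local repair $g=-(vp)'$ leaves $\mathbb E[(vv')(\hat Y)]>0$.

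### Correction at Constant Scale

The first extension is an easy consequence of the Stein identity for infinitely divisible laws (see Arras and Houdré 2019). By Kolmogorov's representation, a centered infinitely divisible law of variance $v$ has characteristic function
$$\varphi(\omega)=\exp\{v\,\mathbb E[(e^{i\omega W}-1-i\omega W)/W^2]\}$$
for some random variable $W$. The ratio is read as $-\omega^2/2$ at $W=0$.

**Proposition 1 (Averaged score correction).** *Let $\sigma$ be constant and let $\sigma\eta$ have this law. If $U$ is uniform on $[0,1]$ and independent of $W$, then $g(x)=-\mathbb E F'(x-UW)$ is exact.*

*Proof.* We have $\varphi'(\omega)=-v\omega\,\varphi(\omega)\,\mathbb Ee^{i\omega UW}$. For $w(y)=e^{i\omega y}$, both $\int gm$ and $\ell(w)$ therefore equal $-i\varphi'(\omega)\,\mathbb Ee^{i\omega\hat Y}$. Fourier uniqueness finishes the proof. ∎

### The Swept Tweedie Correction

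For a varying scale we treat Gaussian and Pearson IV errors. Given $\nu>2$ and $\gamma^2<\nu-2$, the standardized Pearson IV density $q$ is defined by
$$(aq)'(z)=-zq(z),\qquad a(z)=\frac{z^2+2\gamma z+\nu-2}{\nu-1}.$$
Its tails have order $|z|^{-\nu-1}$. The case $\gamma=0$ is the standardized Student $t_\nu$ law, and $\gamma\neq0$ adds skewness. Integration by parts gives
$$\mathbb E[\eta f(\eta)]=\mathbb E[a(\eta)f'(\eta)],\qquad f\in C_c^\infty.\tag{2}$$

To each model we attach a height $H$, an extension $u$ of $m$ to the upper half-plane, and a diffusion $(X_r,S_r)$. Here $B,\bar B$ are independent Brownian motions.

| | Gaussian | Pearson IV |
|---|---|---|
| $H$ | $v$ | $\sigma$ |
| $u(x,s)$ | $\mathbb Ew(x+\sqrt s\,\eta)$ | $\mathbb Ew(x+s\eta)$ |
| $dX$ | $dB$ | $\gamma\,dB+\sqrt{\nu-2-\gamma^2}\,d\bar B$ |
| $dS$ | $-dr$ | $dB-\frac{\nu-1}{2S}\,dr$ |

In both cases $m(x)=u(x,H(x))$. Let $\Omega=\{(x,s):s>H(x)\}$. Start the diffusion in $\bar\Omega$, stop it when it first meets the graph of $H$, and call its horizontal position $X^*$.

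**Proposition 2 (Sweeping identity).** *In the Pearson model let $\sigma$ be locally absolutely continuous. In the Gaussian model let $v\in C^2$, with $v'$ and $v''$ bounded. From any $z\in\bar\Omega$ the graph is reached almost surely, and $u(z)=\mathbb E_z\,m(X^*)$. If $z\in\Omega$, then $X^*$ has a density.*

The proof is in Appendix A.

Call a finite signed measure $\lambda$ on $\bar\Omega$ *admissible* if its part on the graph has a density in $x$. By Proposition 2, the measure $\int\mathbb P_z(X^*\in\cdot)\,\lambda(dz)$ then has a density $\mathcal S\lambda\in L^1$, the *sweep* of $\lambda$, and
$$\int(\mathcal S\lambda)\,m\,dx=\int u\,d\lambda.\tag{3}$$
So it suffices to find an admissible $\lambda$ with $\ell(w)=\int u\,d\lambda$ for all $w$.

Two sweeps appear in our formulas. Each takes the mass $f(x)\,dx$, where $f\in L^1$, moves it to a random point and then sweeps it.

- $\mathcal P_\alpha f$ uses the point $(x,\sigma(x)V)$, where $\mathbb P(V>t)=t^{-\alpha}$ for $t\ge1$.
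- $\mathcal G_kf$, defined for monotone $v$, uses $(x-\frac12v'(x)\Gamma_k,\,v(x))$, where $\Gamma_k\sim\mathrm{Gamma}(k,1)$.

**Proposition 3 (Calibration identity for heavy-tailed and skewed errors).** *Let $\eta$ be Pearson IV. Let $\sigma$ be locally absolutely continuous with $\mathbb E|(\sigma\sigma')(\hat Y)|<\infty$, as holds for every Lipschitz $\sigma$. Then $\mathbb E[\widetilde Y\mid Y]=Y$ for*
$$g=-\mathcal P_{\nu-2}F'+(\nu-2)(I-\mathcal P_{\nu-2})(\sigma\sigma'p)-2\gamma\,(I-\mathcal P_{\nu-1})(\sigma p).$$

*Proof.* Put $\rho(x,s)=\mathbb E[\eta\,w(x+s\eta)]$. This function is bounded, and $\ell(w)=\int p\,\sigma\rho(x,\sigma)\,dx$. By (2),
$$(\nu-1)\rho/s=\rho_s+2\gamma u_s+(\nu-2)u_x.$$
Multiplying by $s^{1-\nu}$ and integrating over $s>\sigma=\sigma(x)$ gives
$$\sigma\rho(x,\sigma)=\sigma^\nu\int_\sigma^\infty s^{1-\nu}\{2\gamma u_s+(\nu-2)u_x\}\,ds.$$

Let $\bar u_\alpha(x)=\alpha\sigma^\alpha\int_\sigma^\infty s^{-\alpha-1}u(x,s)\,ds$. It is bounded and locally absolutely continuous, and $\int(\mathcal P_\alpha f)m=\int f\bar u_\alpha$ by (3). Integration by parts in $s$ and differentiation in $x$ give, respectively,
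$$\sigma^\nu\int_\sigma^\infty s^{1-\nu}u_s\,ds=\sigma(\bar u_{\nu-1}-m),$$
$$(\nu-2)\sigma^\nu\int_\sigma^\infty s^{1-\nu}u_x\,ds=\sigma^2\bar u_{\nu-2}'-(\nu-2)\sigma\sigma'(\bar u_{\nu-2}-m).$$
Integrate against $p$ and use $\int F\bar u_{\nu-2}'=-\int F'\bar u_{\nu-2}$. The result is $\ell(w)=\int gm$. ∎

With Gaussian errors, the shape of the variance function matters. Call $x_0$ an **exposed valley** if $v'(x_0)=0<v''(x_0)$ and $v\ge v(x_0)$ on at least one of $(-\infty,x_0]$ and $[x_0,\infty)$. Call $v$ *piecewise monotone* if finitely many points divide $\mathbb R$ into intervals on which it is weakly monotone.

**Proposition 4 (Calibration criterion for Gaussian errors).** *Let $\eta$ be Gaussian. Let $v\in C^3$ be piecewise monotone, with $v',v'',v'''$ bounded.*

1. *An exact correction exists if and only if $v$ has no exposed valley.*
2. *If $v$ is monotone, one exact correction is, with $0/0=0$,*
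$$g=-\mathcal G_1F'-\tfrac12\,\mathcal G_3\big[(Fv'')'\big]+\tfrac32\,(\mathcal G_3-\mathcal G_4)\big[F\,(v'')^2/v'\big].\tag{4}$$
3. *If there is no exposed valley and $v$ and $p'/p$ are bounded, there is an exact correction for which $\widetilde Y-\hat Y$ is bounded.*

The construction is in Appendix B, boundedness in Appendix C, and necessity in Appendix D.

**Remark.** For constant $v$ we have $\mathcal G_k=I$, so (4) gives $\widetilde Y=\hat Y-\sigma^2(\log p)'(\hat Y)$. This is the pseudo-outcome of Pettersson et al. The criterion in part 1 does not depend on $p$, and its negative half rules out every integrable function of the prediction.

An exposed valley prevents exactness, but the bias can still be made small at little cost.

**Proposition 5 (Near-exact calibration without shape restrictions).** *Let $\eta$ be Gaussian. Suppose $v\in C^2$, $\inf v>0$, and $v,v',v'',p'/p$ are bounded. For every $\delta\in(0,1/2)$ there is a correction with calibration error at most $\delta$ and*
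$$|\widetilde Y-\hat Y|\le C\log^4(1/\delta),$$
*where $C$ does not depend on $\delta$.*

The proof is in Appendix E.

**Proposition 6 (Downstream means and plug-in error).**

1. *If $\hat Y\perp A\mid Y$ and the calibration error is $\delta$, then*
$$\big|\mathbb E[\widetilde Y\mid A=a]-\mathbb E[Y\mid A=a]\big|\le\delta/\mathbb P(A=a).$$
2. *Suppose $\widetilde Y$ has calibration error $\delta$ under a fitted law $Q$ of $(\hat Y,Y)$, and $|\widetilde Y-\hat Y|\le K$ everywhere. Under any true law $P$, its calibration error is at most*
$$\delta+\|\sqrt{dP}-\sqrt{dQ}\|_2\,(2K+e_P+e_Q),$$
*where $e_P,e_Q$ are the root mean squares of $Y-\hat Y$ under the two laws.*

*Proof.* The difference in part 1 equals $\mathbb E[(\mathbb E[\widetilde Y\mid Y]-Y)\,\mathbb P(A=a\mid Y)]/\mathbb P(A=a)$. For part 2, put $f=(\widetilde Y-Y)w(Y)$ with $|w|\le1$. Cauchy–Schwarz gives
$$|\mathbb E_Pf-\mathbb E_Qf|\le\|\sqrt{dP}-\sqrt{dQ}\|_2\,\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big).$$
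Take the supremum over $w$. ∎

**Remark.** Consider any randomized trial with $\hat Y\perp A\mid Y$ and $n$ independent units per arm. An exact correction makes the difference in means unbiased and consistent for the average treatment effect. Its root mean squared error is $O(n^{-1/2})$ under Proposition 4(3). Under Proposition 5 with $\delta=1/n$, it is $O(n^{-1/2}\log^4n)$.

## 3. Examples and Counterexamples

**Variance shapes.** With Gaussian errors, exact corrections exist for $v=2+\tanh x$ and for $v=1+e^{-x^2}$. They also exist for $v=1+e^{-(x-2)^2}+e^{-(x+2)^2}$, whose valley is not exposed. None exists for $v=2-e^{-x^2}$. That last variance function nevertheless admits an exact correction under $t_\nu$ errors for every $\nu>2$.

**The error law must be restricted.** Let $\sigma$ be constant, $\eta$ uniform and $p$ Gaussian. Choose $\omega$ at a simple zero of the error's characteristic function. Then $w(y)=e^{i\omega y}$ has $m=0$ and $\ell(w)\ne0$, so no correction is exact.

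**Full support cannot be dropped.** Let $p$ be supported in $[1,2]$, with Gaussian errors and $v(x)=x$ there. The conditional density of $Y$ is proportional to $e^{y-y^2/(2x)}$. Hence $w(y)=ye^{-y}\mathbf 1\{|y|\le1\}$ has $m=0$, while $\mathbb E[Yw(Y)]>0$. No exact pseudo-outcome exists.

**Heavy tails can force infinite variance.** Take $t_\nu$ errors, bounded $\sigma$, and $\mathbb E|\hat Y|^{2\nu}<\infty$. For $w=\mathbf 1_{(R,\infty)}$ and large $R$, we have $\|m(\hat Y)\|_2=O(R^{-\nu})$. Exactness requires $\mathbb E[\widetilde Ym(\hat Y)]=\mathbb E[Yw(Y)]\ge cR^{1-\nu}$. By Cauchy–Schwarz, every exact pseudo-outcome has infinite variance. So Proposition 3 cannot guarantee a second moment in general.

## 4. Discussion and Conclusion

Exact reuse of one map across trials requires neither Gaussian errors nor a constant variance. For Pearson IV errors the shape of the scale function is irrelevant. For Gaussian errors, within the smooth piecewise monotone class, exposed valleys are the only obstruction.

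Several limits remain. With a varying scale we cover two error families, and predictions must have full support. We have run no experiments, and we do not claim that our corrections minimize variance or that the exponent in Proposition 5 is optimal. Like Pettersson et al., we assume $\hat Y\perp A\mid Y$. Reich (2026) discusses why corrections of this kind can fall short when predictions respond differently to treatment than to differences between units.

## A. Deriving the Sweeping Identity

**Mean value property.** In both models $S$ reaches 0 in finite time. In the Pearson model this follows from $S_r\le S_0+B_r$. Since $X$ is a scaled Brownian motion and $H$ is continuous and positive, the path meets the graph earlier.

In the Gaussian model, $u_s=\frac12u_{xx}$. In the Pearson model, (2) gives
$$u_s=\mathbb E[\eta\,w'(x+s\eta)]=s\,\mathbb E[a(\eta)w''(x+s\eta)],$$
that is,
$$u_{ss}+2\gamma u_{xs}+(\nu-2)u_{xx}=(\nu-1)u_s/s.$$
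By Itô's formula, the stopped process $u(X_r,S_r)$ is a bounded martingale in both models. Hence $u(z)=\mathbb E_z\,m(X^*)$.

**Density in the Pearson model.** The F. and M. Riesz theorem says that harmonic measure, the exit law of planar Brownian motion, is absolutely continuous with respect to arc length on a Jordan domain with rectifiable boundary (Garnett and Marshall 2005, Chapter VI).

Consider the rectifiable Jordan domains
$$\Omega_N=\{|x|<N,\ \sigma(x)<s<N+\textstyle\max_{[-N,N]}\sigma\}.$$
Without its drift, our diffusion is an invertible linear image of planar Brownian motion. The drift is bounded on $\Omega_N$. By Girsanov's theorem, the exit law from $\Omega_N$ therefore gives no mass to sets of zero length. The graph over a Lebesgue null set has zero length, because $\sigma$ is locally absolutely continuous. Each path stays in some $\Omega_N$ until it is stopped, so $X^*$ has a density.

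**Density in the Gaussian model.** Let $M>0$ bound $|v''|$, and start from $z=(y,s)\in\Omega$. We show that $X^*$ has a density $k_z$, carried by $\{x:\tau:=s-v(x)>0\}$, with
$$k_z(x)\le C\big(1+|v'(x)|/\sqrt\tau\big)\,\phi_{2\tau}(x-y),\tag{5}$$
where $C$ depends only on $M$.

The stopping time is $R=s-v(X^*)>0$, which gives the claim about the carrier. A singular measure has infinite symmetric derivative almost everywhere with respect to itself (Rudin 1987, Theorem 7.15). So it suffices to bound
$$\limsup_{\delta\to0}\,\mathbb P(|X^*-x|\le\delta)/(2\delta)$$
by the right side of (5) at every $x$ with $\tau>0$. Below, $X$ is the unstopped Brownian motion.

*Case $v'(x)=0$.* On $\{|X^*-x|\le\delta\}$ we have $|R-\tau|\le M\delta^2$. Hence $|X_{\tau-M\delta^2}-x|\le\delta(1+O)$, where $\delta O$ is the largest displacement of $X$ in the following $2M\delta^2$ time units. The variable $O$ is independent of $X_{\tau-M\delta^2}$ and has the law of $\sqrt{2M}\sup_{[0,1]}|B|$. By dominated convergence, the limsup is at most $(1+\mathbb EO)\,\phi_\tau(x-y)$.

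*Case $b:=v'(x)>0$.* The case $b<0$ is symmetric. We compare the graph with a line, as in the tangent approximation for boundary crossing (Lerche 1986).

Within distance $b/(2M)$ of $x$ we have $v'\ge b/2$. So the local solution of $v(\xi(r))=s-r$ with $\xi(\tau)=x$ exists for
$$|r-\tau|\le h:=\min\{\tau/2,\ b^2/(4M)\},$$
and it satisfies $-2/b\le\xi'<0$. For small $\delta$, put
$$\tau_1=s-v(x+\delta),\qquad\tau_2=s-v(x-\delta),\qquad L(r)=x+\delta-\tfrac2b(r-\tau_1).$$
Then $L\ge\xi$ before $\tau_1$, and $L\le\xi$ after it.

On $\{|X^*-x|\le\delta\}$ we have $R\in[\tau_1,\tau_2]$. Just before $R$ the path lies above the graph, hence to the left of $\xi$. It cannot meet $\xi$ earlier, so $X<\xi$ on $[\tau-h,R)$. The first meeting of $X$ and $L$ after time $\tau-h$ therefore falls in $[\tau_1,\tau_2]$.

By the Bachelier–Lévy formula, Brownian motion from 0 first meets the line $d+\mu r$, where $d>0$, at a time with density $(d/r)\,\phi_r(d+\mu r)$. Also $(\tau_2-\tau_1)/(2\delta)\to b$. Conditioning on $X_{\tau-h}$ and using dominated convergence, we bound the limsup by
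$$\mathbb E\Big[\Big(2+\frac{b\,|x-X_{\tau-h}|}h\Big)\phi_h(x-X_{\tau-h})\Big]\le C\Big(1+\frac b{\sqrt h}\Big)\,\mathbb E\,\phi_{2h}(x-X_{\tau-h}).$$
The last expectation is $\phi_{\tau+h}(x-y)\le\sqrt2\,\phi_{2\tau}(x-y)$. Since $b/\sqrt h\le\sqrt2\,b/\sqrt\tau+2\sqrt M$, this proves (5) and Proposition 2. ∎

## B. Constructing the Gaussian Correction

Assume the hypotheses of Proposition 4, with no exposed valley. Gaussian integration by parts gives
$$\ell(w)=\int F(x)\,u_x(x,v(x))\,dx.\tag{6}$$

Put $\beta=v'/2$. Let $T$ be a smallest finite set dividing $\mathbb R$ into intervals of monotonicity. By minimality, $\beta=0$ on $T$. The set $D=\{x:\beta(x)=0\ne\beta'(x)\}$ is contained in $T$. Each $x_0\in D$ is a strict local maximum or a valley that is not exposed. In either case $v$ takes values below $v(x_0)$ on both sides of $x_0$.

**Step 1: Near $D$.** Fix $x_0\in D$. Choose $\epsilon>0$ and $\chi\in C_c^\infty$, equal to 1 near $x_0$, such that $v<v(x_0)-2\epsilon$ on the support of $\chi'$. Choose a smooth cutoff $\zeta_{x_0}$, equal to 1 near $x_0$, with compact support in an open interval on which $\chi=1$ and $|v-v(x_0)|<\epsilon$. Take these supports disjoint for different $x_0$.

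We use a heat kernel that vanishes after a finite time, an idea due to Jones (1977). Take a function $\vartheta$ of Gevrey class $3/2$, equal to 1 for $r\le\epsilon/2$ and to 0 for $r\ge\epsilon$. Set
$$J(y,r)=\sum_{k\ge0}\frac{2^ky^{2k}}{(2k)!}\,\frac{d^k}{dr^k}\frac{\vartheta(r)}{\sqrt{2\pi r}},\qquad r>0.$$
The $k$th derivative is locally $O(C^k(k!)^{3/2})$. So the series and its derivatives converge locally uniformly, and $J_r=\frac12J_{yy}$. For $r<\epsilon/2$ the series is the Taylor series of $\phi_r(y)$. For $r\ge\epsilon$ it is zero.

Let $x\in\operatorname{supp}\zeta_{x_0}$ and $s>\epsilon$. The function
$$r\mapsto\int\chi(y)\,J(y-x,r)\,u(y,s-r)\,dy$$
tends to $u(x,s)$ as $r\downarrow0$ and vanishes at $r=\epsilon$. Differentiating it and integrating by parts in $y$ gives
$$u(x,s)=\int_0^\epsilon\!\!\int\big\{\chi'(y)J_y(y-x,r)+\tfrac12\chi''(y)J(y-x,r)\big\}\,u(y,s-r)\,dy\,dr.$$
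The same holds for nearby $x$. Here $|y-x|$ stays in a compact subset of $(0,\infty)$, so the kernel and its $x$-derivative are bounded.

Differentiate in $x$ and then set $s=v(x)$. Every point $(y,s-r)$ involved lies in $\Omega$, because $s-r>v(x_0)-2\epsilon>v(y)$. Thus the part of (6) with weight $F\zeta_{x_0}$ equals $\int u\,d\lambda_{x_0}$, where $\lambda_{x_0}$ has a bounded density with compact support in $\Omega$.

The remaining weight is $F_0=F(1-\sum_{x_0\in D}\zeta_{x_0})$. It vanishes outside a set $G$ obtained by deleting small open intervals around $D$. If $D$ is empty, take $G=\mathbb R$.

**Step 2: Two inequalities on $G$.** Let $d(\xi)=\min\{1,\operatorname{dist}(\xi,T)\}$. There are constants $M\ge\sup|\beta''|$ and $C$ such that
$$(\beta')^2\le2M|\beta|,\qquad|\beta|\le Cd^2\qquad\text{on }G.\tag{7}$$

The first is a local form of the inequality of Glaeser (1963). Take $M>0$ large enough that $\sup|\beta'|/M\le\operatorname{dist}(G,D)$. Let $\xi\in G$ with $\beta'(\xi)\ne0$. On the open interval of radius $|\beta'(\xi)|/M$ around $\xi$, the derivative $\beta'$ does not vanish. This interval misses $D$, so $\beta$ does not vanish there either. On one half of it, $|\beta|$ falls by at least $\beta'(\xi)^2/(2M)$. This proves the first inequality.

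For the second, apply Taylor's theorem when the nearest point of $T$ lies outside $D$, since $\beta=\beta'=0$ there. Otherwise $d$ is bounded below on $G$.

In particular, $\kappa=(\beta')^2/\beta$, with $0/0=0$, is bounded on $G$ and satisfies $\kappa\beta=(\beta')^2$ there.

**Step 3: A recursion.** Put $\Gamma_0=0$. For a function $f(\xi,y)$, write
$$[f]_k(\xi)=\mathbb Ef(\xi,\ \xi-\beta(\xi)\Gamma_k).$$
Gamma variables satisfy, for $k\geq1$,
$$\mathbb Eh'(\Gamma_k)=\mathbb Eh(\Gamma_k)-\mathbb Eh(\Gamma_{k-1}),\qquad\mathbb E[\Gamma_kh(\Gamma_k)]=k\,\mathbb Eh(\Gamma_{k+1}).\tag{8}$$
Consequently,
$$\beta[f_y]_k=[f]_{k-1}-[f]_k,\qquad[f]_k'=[f_\xi]_k+[f_y]_k-k\beta'[f_y]_{k+1}.\tag{9}$$

Fix $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0=1$ on $[-\frac12,\frac12]$. For $\xi\notin T$, now put
$$\chi(\xi,y)=\chi_0\Big(\frac{y-\xi}{d(\xi)}\Big),\qquad f(\xi,y)=\chi(\xi,y)\,u(y,v(\xi)).$$
Except at finitely many $\xi$, the heat equation gives
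$$f_\xi=\chi_\xi u+\beta\chi u_{yy}=\chi_\xi u+\beta\{f_{yy}-2(\chi_yu)_y+\chi_{yy}u\}.$$
Inserting this in (9) yields
$$[f]_k'=[f_y]_{k-1}-k\beta'[f_y]_{k+1}+e_k,\tag{10}$$
where
$$e_k=[(\chi_\xi+\beta\chi_{yy})u]_k-2[\chi_yu]_{k-1}+2[\chi_yu]_k.$$

We have $[f_y]_0=u_x(\xi,v(\xi))$. Use (10) with $k=1$ and $k=3$, and then $\beta[f_y]_4=[f]_3-[f]_4$. Almost everywhere on $G$,
$$u_x(\xi,v(\xi))=[f]_1'+\beta'[f]_3'+3\kappa\,([f]_3-[f]_4)-e_1-\beta'e_3.\tag{11}$$

**Step 4: Integration.** At $y=\xi-\beta\Gamma_j$, the derivatives of $\chi$ vanish unless $d/2\le|\beta|\Gamma_j\le d$. On that event, (7) gives $1/d\le C\Gamma_j$. Hence
$$|\chi_\xi|+|\chi_y|\le C\Gamma_j,\qquad|\beta\chi_{yy}|\le C.$$
By (10), $[f]_k'$ is therefore bounded on $G$. At a point $t\in T\cap G$ we have $\beta/d\to0$, so $[f]_k$ tends to $m(t)$ from both sides. Thus $[f]_k$ is bounded and Lipschitz on each component of $G$.

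Multiply (11) by $F_0$ and integrate the first two terms by parts. There are no boundary terms, because $F_0$ vanishes at the ends of each component. The second identity in (8) absorbs the factors $\Gamma_j$ in $e_1$ and $e_3$. We obtain
$$\int F_0\,u_x(\xi,v(\xi))\,d\xi=\sum_{j=1}^4\int_G\mathbb E\big[c_j(\xi,\Gamma_j)\,u(\xi-\beta\Gamma_j,v(\xi))\big]\,d\xi,\tag{12}$$
where the $c_j$ do not depend on $w$ and
$$|c_j(\xi,t)|\le C\,(F+|F'|)(\xi)\,\mathbf 1\{|\beta(\xi)|t\le d(\xi)\}.$$

The function $v$ is monotone on $[\xi-d,\xi+d]$, and the displacement $-\beta\Gamma_j$ points downhill. So the points in (12) lie in $\Omega$ when $\beta(\xi)\ne0$. When $\beta(\xi)=0$ they equal $(\xi,v(\xi))$. Hence (12) is $\int u\,d\lambda_G$ for an admissible $\lambda_G$. By (3), the correction
$$g=\mathcal S\Big(\lambda_G+\sum_{x_0\in D}\lambda_{x_0}\Big)$$
is exact.

If $v$ is monotone, $T$ is empty and every downhill point lies in $\bar\Omega$. We may then take $\chi\equiv1$ in Step 3, so that $e_k=0$. Integrating (11) against $F$ gives (4). ∎

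## C. Bounding the Correction

Assume that $v$ is bounded and $|p'/p|\le\Lambda$. Then $F+|F'|\le Cp$ and $p(\xi)\le p(x)e^{\Lambda|\xi-x|}$. We show that $|g|\le Cp$.

**Measures with an area density.** Suppose $\lambda$ has a density on $\Omega$ that is bounded by $Kp(y)$ and vanishes for $s>s_1$. By (5),
$$|\mathcal S\lambda|(x)\le CK\int_0^{s_1}(1+\tau^{-1/2})\,(p*\phi_{2\tau})(x)\,d\tau\le CKp(x).\tag{13}$$
This covers the measures $\lambda_{x_0}$.

**The measure $\lambda_G$.** Its part on the graph has density at most $Cp$. For the rest, fix $x$ and $j\le4$. Consider those $\xi\in G$ for which $b=|\beta(\xi)|>0$ and $\tau=v(\xi)-v(x)>0$. Put $\Delta=|\xi-x|$, $b_0=|\beta(x)|$ and
$$N=\mathbb E\big[\phi_{2\tau}(x-\xi+\beta(\xi)\Gamma_j);\ b\Gamma_j\le1\big].$$
By (5) and (12), it suffices to bound
$$\int e^{\Lambda\Delta}\,(1+b_0/\sqrt\tau)\,N\,d\xi\tag{14}$$
over these $\xi$, uniformly in $x$.

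The density of $b\Gamma_j$ at $t$ is at most $Cb^{-1}e^{-t/(2b)}$, so $N\le C/b$. Splitting according to whether $b\Gamma_j\ge\Delta/2$ also gives
$$N\le Cb^{-1}e^{-\Delta/(4b)}\,\mathbf 1\{\Delta\le2\}+C\tau^{-1/2}e^{-\Delta^2/(16\tau)}.\tag{15}$$
By (7) and Taylor's theorem, $\beta$ differs from $\beta(\xi)$ by at most $\sqrt{2Mb}\,\Delta+M\Delta^2/2$ between $\xi$ and $x$.

*Case $\Delta^2\le b/(16M)$.* That difference is below $b/2$, so $b\asymp b_0$ and $\tau\asymp b_0\Delta$. Use $N\le C/b$ when $\Delta\le b$, and (15) otherwise. In both cases $N\le Cb_0^{-1}e^{-c\Delta/b_0}$. Since $\Delta$ is bounded, this part of (14) is at most
$$C\int_0^\infty\big(1+\sqrt{b_0/\Delta}\big)\,b_0^{-1}e^{-c\Delta/b_0}\,d\Delta\le C.$$

*Case $\Delta^2>b/(16M)$.* Now $\tau\le C\Delta^3$. Also $\tau\le\sup v$, so $1+b_0/\sqrt\tau\le C/\sqrt\tau$.

The first term of (15) is at most $Cb^{-1}e^{-c/\sqrt b}\le Cb$ and is present only for $\Delta\le2$. Its contribution is at most
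$$C\int_{v(\xi)>v(x)}\frac{|v'(\xi)|}{\sqrt{v(\xi)-v(x)}}\,d\xi.$$
On each of the finitely many monotone pieces, this integral is at most $2\sqrt{\sup v}$.

For the second term, $\Delta^2/\tau\ge c\,(\tau^{-1/3}+\Delta^2)$. Hence $\tau^{-1}e^{-\Delta^2/(16\tau)}\le Ce^{-c\Delta^2}$, which is integrable against $e^{\Lambda\Delta}$. This proves Proposition 4(3). ∎

## D. Why Exposed Valleys Prevent Exact Calibration

Suppose that $g$ is exact and $x_0$ is an exposed valley. By reflection, assume $v\ge s_0:=v(x_0)$ on $[x_0,\infty)$. We use the Phragmén–Lindelöf method for backward uniqueness on a half-line, as in Dardé and Ervedoza (2017).

Taking $w(y)=e^{zy}$ with $z\in i\mathbb R$ in (1) gives
$$\int(g-zF)\,e^{zx+z^2v/2}\,dx=0.\tag{16}$$
Fix $0<t<s_0$, and choose $x_1<x_0$ with $v>t$ on $(x_1,\infty)$. Define
$$\Phi(z)=\int_{\{v\le t\}}(g-zF)\,e^{z(x-x_1)+z^2(v-t)/2}\,dx.$$
In this integral $x\le x_1$ and $-t\le v-t\le0$. So $\Phi$ is analytic for $\operatorname{Re}z>0$, continuous up to the imaginary axis, and $O((1+|z|)e^{t|z|^2/2})$. For $|\arg z|\le\pi/4$ it is $O(1+|z|)$.

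On the imaginary axis, (16) shows that $-\Phi$ equals the same integral taken over $\{v>t\}$. So $\Phi=O(1+|z|)$ there too. By the Phragmén–Lindelöf theorem, a function of order less than 4 that is bounded on the sides of a sector of opening $\pi/4$ is bounded inside it. Applying this to $\Phi/(1+z)$ gives $\Phi=O(1+|z|)$ on the whole right half-plane.

For $\theta\in C_c^\infty(x_1,\infty)$, put $\Theta(z)=\int\theta(y)e^{-z(y-x_1)}dy$. This entire function is $O(|z|^{-3})$ on the closed right half-plane. Cauchy's theorem gives $\int_{i\mathbb R}\Phi\Theta\,dz=0$. Insert the expression for $\Phi$ over $\{v>t\}$, and use Fubini's theorem and Fourier inversion:
$$\int_{\{v>t\}}F(x)\,(\theta'*\phi_{v(x)-t})(x)\,dx=\int_{\{v>t\}}g(x)\,(\theta*\phi_{v(x)-t})(x)\,dx.$$

By bounded convergence, this extends to smooth $\theta$ increasing from 0 to 1 with $\theta'\in C_c^\infty(x_1,\infty)$. The right side is then at most $\|g\|_1$. Let $\theta'$ concentrate at $x_0$, and then let $t\uparrow s_0$. Two applications of Fatou's lemma give
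$$\int_{\{v>s_0\}}F(x)\,\phi_{v(x)-s_0}(x-x_0)\,dx\le\|g\|_1.$$
But $v(x)-s_0\sim\frac12v''(x_0)(x-x_0)^2$ as $x\to x_0$. The integrand is therefore asymptotic to
$$\frac{F(x_0)\,e^{-1/v''(x_0)}}{\sqrt{\pi v''(x_0)}\;|x-x_0|},$$
which is not integrable. This contradiction completes the proof of Proposition 4. ∎

## E. Near-Exact Calibration

Assume the hypotheses of Proposition 5. Let $v_0=\inf v$, $h=v_0/2$ and $|w|\le1$.

In terms of Hermite polynomials, $\partial_x^nu=s^{-n/2}\,\mathbb E[\mathrm{He}_n(\eta)\,w(x+\sqrt s\,\eta)]$, and $\mathbb E\,\mathrm{He}_n(\eta)^2=n!$. With the heat equation, this gives
$$|\partial_s^ku_x|\le2^{-k}\sqrt{(2k+1)!}\;s^{-k-1/2}\le k!\,\sqrt{2k+1}\;s^{-k-1/2}.$$
So on $[0,h]$, the function $r\mapsto u_x(x,v(x)+r)$ is within $C\sqrt k\,2^{-k}$ of its Taylor polynomial of degree $k-1$ at 0.

With Legendre polynomials $P_j$, set
$$\psi(r)=\frac{1-r/h}{h}\sum_{j=0}^k(2j+1)\,P_j(1-2r/h).$$
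By orthogonality and $P_j(1)=1$, we have $\int_0^h\psi Q=Q(0)$ for every polynomial $Q$ of degree below $k$. Also $\psi(h)=0$. The bounds $|P_j|\le1$ and $|P_j'|\le j(j+1)/2$ on $[-1,1]$ give $|\psi|\le Ck^2$ and $|\psi'|\le Ck^4$.

By (6), $\ell(w)$ is therefore within $Ck^{5/2}2^{-k}$ of
$$\int F(x)\int_0^h\psi(r)\,u_x(x,v(x)+r)\,dr\,dx.$$
Write $u_x=\frac d{dx}\,u(x,v(x)+r)-v'u_s$, and integrate by parts in $x$ and in $r$. The expression becomes
$$\psi(0)\int Fv'm\,dx+\int\!\!\int_0^h\{Fv'\psi'(r)-F'\psi(r)\}\,u(x,v(x)+r)\,dr\,dx.$$
This is $\int u\,d\lambda$ for an admissible $\lambda$. Its density on the graph is at most $Ck^2p$, and its area density is at most $Ck^4p$. The bound (13), which uses only (5), gives $|\mathcal S\lambda|\le Ck^4p$.

By (1) and (3), the correction $g=\mathcal S\lambda$ has calibration error at most $Ck^{5/2}2^{-k}$. Taking $k$ of order $\log(1/\delta)$ proves Proposition 5. ∎
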